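\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\var}{\mathit{var}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\AC}[1]{\textup{#1-AC}_{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Succinctness Map\\ for Monotone Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone arithmetic circuits (AC) build functions of $0/1$-variables from
literals and non-negative constants by sums and products. Requiring
decomposability or weak decomposability, with or without smoothness and
determinism, gives eight classes of such circuits. De Colnet and Mengel
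determined all succinctness relations between these classes, using lower bounds
for Boolean circuits that rest on communication complexity and on expander
graphs. We give a short, self-contained proof of their map that needs neither
tool. The function $1+\sum_i 2^{i-1}x_i$ is hard for deterministic AC because
exponentially many of its values are prime. The function
$\prod_{i<j}(\overline{z_{ij}}+z_{ij}x_ix_j)$ is hard for decomposable monotone
AC by a count of subsets. These two facts and two simple simulations give the
whole map, with unconditional exponential separations. The first lower bound
uses the exact values of the function, so it does not give the analogous
separation for Boolean circuits.
\end{abstract}

\section{Introduction}

Arithmetic circuits (AC) are a standard way of storing a probability
distribution so that queries on it can be answered efficiently
\citep{Darwiche03,PoonD11}. Which queries are efficient depends on the structure
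of the circuit, most notably on whether it is decomposable, weakly decomposable,
smooth or deterministic. Each of these properties may have a cost in size.
Following the knowledge compilation map of \citet{DarwicheM02},
\citet{deColnetM21} determined these costs for \emph{monotone} AC, those without
negative constants. Their main theorem is a complete succinctness map for eight
classes of monotone AC.

Their proof passes to Boolean circuits in negation normal form (NNF), where it
uses two substantial lower bounds. One is the bound of \citet{BovaCMS14} for
decomposable NNF (DNNF) that recognize the vertex covers of an expander. The
other is the bound of \citet{BovaCMS16} for deterministic DNNF, which comes from
work of \citet{Sauerhoff03} in communication complexity. The second bound must
then be extended to weakly decomposable circuits, by restricting to inputs of
fixed weight and applying a dedicated smoothing procedure. The earlier separation
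of deterministic from non-deterministic AC by \citet{ChoiD17} also rests on
Sauerhoff's function. Recent Boolean lower bounds use tools that are no lighter.
\citet{ArenasBLV26} work with rectangle covers and expanders, and
\citet{vanBremenP26} separate DNF from deterministic DNNF superpolynomially by a
reduction to a lower bound for the permanent.

In this paper we prove the map from the definitions, without leaving the
arithmetic setting. The main simplification concerns determinism. A
deterministic circuit never adds two non-zero numbers, so each of its non-zero
values is a product of its constants. A circuit with $k$ constants can therefore
output at most $k$ different primes, while a linear function of $n$ variables can
output all primes up to $2^n$. This replaces the communication complexity
argument. It does not use decomposability, so the extension to weakly
decomposable circuits disappears as well. The ingredients are known.
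\citet{ChoiD17} observe that deterministic, smooth, decomposable AC output
products of their constants. Likewise, the non-zero values of an unambiguous
weighted automaton lie in a finitely generated group, which is the starting point
of the theory of P\'olya series \citep[see][]{BellS21}. The linear function is a
familiar example for valued decision diagrams \citep[see e.g.][]{FargierMS13}. To
our knowledge, these facts have not been combined to separate classes of AC.

For decomposability we keep the classical method of locating a balanced node for
each input \citep{Valiant80,JerrumS82}, in the bottleneck-counting form of
\citet{BovaCMS14}. Here the simplification lies in the choice of the function.
Like \citet{deColnetM21}, we obtain determinism from one extra variable per edge
of a graph. They eliminate these variables before applying a lower bound. We use
them in the lower bound, which lets us take the complete graph and count subsets
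instead of vertex covers. Expander-free lower bounds for DNNF are known for other
functions \citep{Krieger07,deHaan18}. The advantage of our function is that its
defining formula is already deterministic and weakly decomposable.

The map also contains two known simulations, which we prove for completeness.
The separations we obtain are of order at least $2^{\Omega(\sqrt N)}$ for
functions of $N$ variables, as in the original proof. The appendix, which is not
needed for the map, raises all of them to $2^{\Omega(N)}$ with a random graph. De
Colnet and Mengel also obtain a map for NNF along the way. We do not reprove that
map, and Section~\ref{sec:nnf} explains how the two settings differ.

\section{Preliminaries}

We use the model and the notation of \citet{deColnetM21}, and we write
$[n]=\{1,\dots,n\}$.

\subsection{Arithmetic Circuits}

An \emph{arithmetic circuit} $C$ is a directed acyclic graph with one source.
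Every sink carries a real constant or a literal, that is, a $0/1$-variable $x$ or
its complement $\overline{x}$. Every other node $g$ is a $+$-node or a
$\times$-node with two successors $g_l$ and $g_r$. The circuit is \emph{monotone}
if none of its constants is negative. Its size $|C|$ is its number of nodes.

A literal \emph{appears under} $g$ if it labels a sink reachable from $g$
(possibly $g$ itself), and $\var(g)$ is the set of variables of these literals.
We write $\var(C)$ for this set at the source. An assignment
$a:\var(C)\to\{0,1\}$ gives each node $g$ a value $g(a)$, where $\overline{x}$
has value $1-a(x)$. The value $g(a)$ depends only on the restriction of $a$ to
$\var(g)$. The circuit computes the function that maps $a$ to the value $C(a)$ of
the source. Two circuits are \emph{equivalent} if they compute the same function.
Empty products are equal to $1$.

\subsection{Subclasses of AC}

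\begin{definition}
An AC is
\begin{itemize}
\item \emph{smooth} \textup{(s)} if $\var(g_l)=\var(g_r)$ for every $+$-node $g$;
\item \emph{deterministic} \textup{(d)} if for every $+$-node $g$ and every
assignment $a$, at least one of $g_l(a)$ and $g_r(a)$ is zero;
\item \emph{decomposable} \textup{(D)} if $\var(g_l)\cap\var(g_r)=\emptyset$ for
every $\times$-node $g$;
\item \emph{weakly decomposable} \textup{(wD)} if for every $\times$-node $g$ and
every $x\in\var(g_l)\cap\var(g_r)$, only one of the literals $x$ and
$\overline{x}$ appears under $g$.
\end{itemize}
\end{definition}

Decomposability implies weak decomposability. A class of monotone AC is named by
its properties. For example, $\AC{dwD}$ consists of the deterministic, weakly
decomposable monotone AC. The eight classes of the map require D or wD, together
with any subset of $\{\textup{s},\textup{d}\}$.

\subsection{Succinctness}

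\begin{definition}
For classes of circuits $\calC_1$ and $\calC_2$, we write $\calC_1\leq\calC_2$ if
there is a polynomial $p$ such that every $C\in\calC_2$ has an equivalent circuit
in $\calC_1$ of size at most $p(|C|)$.
\end{definition}

This relation is transitive, and $\calC_2\subseteq\calC_1$ implies
$\calC_1\leq\calC_2$. We write $\calC_1\simeq\calC_2$ if it holds in both
directions, and $\calC_1<\calC_2$ if $\calC_1\leq\calC_2$ and
$\calC_2\nleq\calC_1$. Two classes are \emph{incomparable} if it holds in neither
direction.

\section{Succinctness Map for Monotone AC}

The following statement spells out Theorem~1 of \citet{deColnetM21}. It settles
the relation between any two of the eight classes, as shown in
Figure~\ref{fig:map}.

\begin{theorem}\label{thm:map}
The following relations hold.
\begin{enumerate}
\item[\textup{(i)}] $\AC{D}\simeq\AC{sD}\simeq\AC{swD}$ and
$\AC{dD}\simeq\AC{sdD}\simeq\AC{sdwD}$.
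\item[\textup{(ii)}] $\AC{D}$ and $\AC{dwD}$ are incomparable.
\item[\textup{(iii)}] $\AC{wD}<\AC{D}<\AC{dD}$ and $\AC{wD}<\AC{dwD}<\AC{dD}$.
\end{enumerate}
Moreover, whenever $\calC_1\nleq\calC_2$ for two of these classes, there is a
family of functions that have size polynomial in their number $N$ of variables in
$\calC_2$, but need size $2^{\Omega(\sqrt N)}$ in $\calC_1$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,inner sep=5pt}]
\node (w) at (0,3) {$\AC{wD}$};
\node (D) at (-3.4,1.5) {$\AC{D}\simeq\AC{sD}\simeq\AC{swD}$};
\node (dw) at (3.4,1.5) {$\AC{dwD}$};
\node (dD) at (0,0) {$\AC{dD}\simeq\AC{sdD}\simeq\AC{sdwD}$};
\draw[-stealth] (w) -- (D);
\draw[-stealth] (w) -- (dw);
\draw[-stealth] (D) -- (dD);
\draw[-stealth] (dw) -- (dD);
\end{tikzpicture}
\caption{The map of de Colnet and Mengel with equally succinct classes merged.
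Arrows point to strictly less succinct classes. The two middle boxes are
incomparable.}
\label{fig:map}
\end{figure}

We prove two simulations for (i) and two lower bounds for (ii). Part (iii) then
follows by transitivity.

\subsection{Two Simulations}

The first simulation is the usual smoothing construction \citep{Darwiche01}.

\begin{lemma}\label{lem:smooth}
Every $C\in\AC{D}$ on $N\geq1$ variables has an equivalent $C'\in\AC{sD}$ of size
$O(N|C|)$. If $C$ is deterministic, then so is $C'$.
\end{lemma}

\begin{proof}
For each edge from a $+$-node $g$ to a successor $h$, redirect the edge to a new
node computing
\[
h\times\prod_{x\in\var(g)\setminus\var(h)}(x+\overline{x}).
\]
This node has the value of $h$ and the variables of $g$. So all old nodes keep
their values and their variables, $g$ becomes smooth, and $g$ stays deterministic
if it was. The new $\times$-nodes are decomposable, and the new $+$-nodes are
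smooth and deterministic. Each edge costs $O(N)$ nodes.
\end{proof}

The second simulation is due to \citet{PeharzTPD15}, see also \citet{ZhaoMP15},
and \citet{deColnetM21} noted that it preserves determinism. The idea is to
factor out the literals whose complements are absent. We do this at every node,
in one bottom-up pass.

\begin{lemma}\label{lem:weak}
Every $C\in\AC{swD}$ on $N\geq1$ variables has an equivalent $C'\in\AC{sD}$ of
size $O(N|C|)$. If $C$ is deterministic, then so is $C'$.
\end{lemma}

\begin{proof}
Let $L(g)$ be the set of literals that appear under $g$ while their complements
do not. Let $M(g)$ be the set of remaining variables of $g$, those for which both
literals appear under $g$. Write $\Pi L$ for the product of a set $L$ of
literals. For each node $g$ we build a node $g'$, the source of a smooth
decomposable circuit, such that
\begin{equation}\label{eq:inv}
\var(g')=M(g)\qquad\text{and}\qquad g=g'\times\Pi L(g)\ \text{ as functions.}
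\end{equation}

If $g$ is a constant, let $g'=g$. If $g$ is a literal, let $g'=1$.

If $g=g_l\times g_r$, let $g'=g_l'\times g_r'$. By weak decomposability, no
variable of $M(g)$ is shared by $g_l$ and $g_r$. Hence $M(g)$ is the disjoint
union of $M(g_l)$ and $M(g_r)$, and $L(g)=L(g_l)\cup L(g_r)$. So $g'$ is
decomposable, and \eqref{eq:inv} holds because $\ell\times\ell=\ell$ for every
literal $\ell$.

If $g=g_l+g_r$, smoothness gives $L(g)=L(g_l)\cap L(g_r)$. Let $g'=h_l+h_r$,
where
\[
h_t=g_t'\times\Pi\bigl(L(g_t)\setminus L(g)\bigr)\qquad\text{for }t\in\{l,r\}.
\]
These products are decomposable, and $g_t=h_t\times\Pi L(g)$. Since
$\var(g_t)=\var(g)$, we have $\var(h_t)=M(g)$. So $g'$ is smooth and
\eqref{eq:inv} holds. If an assignment to $M(g)$ makes both $h_l$ and $h_r$
non-zero, then its extension satisfying all literals of $L(g)$ makes both $g_l$
and $g_r$ non-zero. Thus $g'$ is deterministic if $g$ is.

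Finally, let $C'=s'\times\Pi L(s)$, where $s$ is the source of $C$. This product
is decomposable too, and each node of $C$ has contributed $O(N)$ nodes.
\end{proof}

\subsection{Lower Bound for Deterministic AC}

Consider the function
\[
G_n=1+\sum_{i=1}^{n}2^{i-1}\times x_i .
\]
This expression is a circuit in $\AC{D}$ of size $4n+1$, and its values are
$1,2,\dots,2^n$. Let $\pi(m)$ be the number of primes up to $m$. We use
Chebyshev's estimate $\pi(2^n)\geq 2^{n-1}/n$.\footnote{The exponent of a prime
$p$ in $\binom{2m}{m}$ is
$\sum_{k\geq1}(\lfloor 2m/p^k\rfloor-2\lfloor m/p^k\rfloor)\leq\log_p(2m)$. Hence
$2^m\leq\binom{2m}{m}\leq(2m)^{\pi(2m)}$. Take $2m=2^n$.}

\begin{proposition}\label{prop:primes}
Every deterministic monotone AC computing $G_n$ has size at least $2^{n-1}/n$.
\end{proposition}

\begin{proof}
Let $c_1,\dots,c_k$ be the non-zero constants of the circuit. Under any
assignment, a deterministic $+$-node has the value of one of its successors. By
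induction, the value of every node is therefore $0$ or of the form
$c_1^{e_1}\cdots c_k^{e_k}$ with integers $e_i\geq0$. Each prime $p\leq2^n$ is a
value of $G_n$, so $\log p$ lies in the $\mathbb{Q}$-linear span of
$\log c_1,\dots,\log c_k$. By unique factorization, the logarithms of the primes
are linearly independent over $\mathbb{Q}$. Hence
$k\geq\pi(2^n)\geq2^{n-1}/n$.
\end{proof}

With $|c_i|$ in place of $c_i$, the same proof applies to deterministic AC that
have negative constants.

\subsection{Lower Bound for Decomposable AC}

Take a variable $x_i$ for each $i\in[n]$ and a variable $z_{ij}=z_{ji}$ for each
pair of distinct $i,j\in[n]$, and let
\[
F_n=\prod_{1\leq i<j\leq n}\bigl(\overline{z_{ij}}+z_{ij}\times x_i\times x_j\bigr).
\]
Thus $F_n$ is $1$ if every edge selected by $z$ has both endpoints selected by
$x$, and $0$ otherwise. The expression is a circuit in $\AC{dwD}$ of size
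$O(n^2)$. Indeed, $z_{ij}$ makes its sum deterministic, and the only variables
shared at a product are the $x_i$, which are never complemented.

\begin{proposition}\label{prop:clique}
For $n\geq3$, every circuit in $\AC{sD}$ computing $F_n$ has size at least
$2^{n/6-2}$.
\end{proposition}

We need the standard exchange property of decomposable circuits. Say that an
assignment $a$ \emph{reaches} a node $g$ if there is a path from the source to
$g$ on which all nodes, including $g$, have positive value under $a$.

\begin{lemma}\label{lem:exchange}
Let $C\in\AC{D}$, and let $a$ and $b$ be assignments that both reach a node $g$.
Let $c$ agree with $b$ on $\var(g)$ and with $a$ elsewhere. Then $C(c)>0$.
\end{lemma}

\begin{proof}
We have $g(c)=g(b)>0$. Go back to the source along the path by which $a$ reaches
$g$. Suppose that a node $h$ on this path has $h(c)>0$, and let $p$ be the node
before it. If $p$ is a $+$-node, then $p(c)>0$ by monotonicity. If $p$ is a
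$\times$-node, its other successor $h'$ has no variable in
$\var(h)\supseteq\var(g)$. So $h'(c)=h'(a)$, which is positive because $p(a)$ is,
and again $p(c)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clique}]
Let $C\in\AC{sD}$ compute $F_n$. Call $S\subseteq[n]$ \emph{large} if
$|S|\geq n/2$. There are at least $2^{n-1}$ large sets. Let $a_S$ be the
assignment describing the clique on $S$: it sets $x_i=1$ exactly when $i\in S$,
and $z_{ij}=1$ exactly when $i,j\in S$. Then $C(a_S)=1$.

\emph{Choosing a node for each large set $S$.} Let the weight of a node $g$ be
the number of $i\in S$ with $x_i\in\var(g)$. The source has weight $|S|\geq2$,
and sinks have weight at most $1$. Walk down from the source. At a $+$-node, move
to a successor that is positive under $a_S$; by smoothness the weight does not
change. At a $\times$-node both successors are positive; move to one that has at
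least half the weight. Let $g_S$ be the first node on the walk of weight at most
$2|S|/3$. Its weight exceeds $|S|/3$, and $a_S$ reaches it. So the two sets
\[
A=\{i\in S: x_i\in\var(g_S)\}\qquad\text{and}\qquad B=S\setminus A
\]
have at least $|S|/3\geq n/6$ elements each.

\emph{Every large set $T$ with $g_T=g_S$ contains $A$ or $B$.} Suppose instead
that $i\in A\setminus T$ and $j\in B\setminus T$. Divide the variables into two
sides, $\var(g_S)$ and its complement. Let $c$ agree with $a_S$ on the side
containing $z_{ij}$ and with $a_T$ on the other side. Both $a_S$ and $a_T$ reach
$g_S$, so $C(c)>0$ by Lemma~\ref{lem:exchange}. We have $c(z_{ij})=1$ because
$i,j\in S$. But $x_i$ and $x_j$ lie on different sides, so one of them takes its
value from $a_T$, and this value is $0$. Hence $F_n(c)=0$, a contradiction.

\emph{Counting.} At most $2\cdot2^{5n/6}$ subsets of $[n]$ contain $A$ or $B$. So
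no node is chosen for more than $2^{5n/6+1}$ large sets, and
$|C|\geq2^{n-1}/2^{5n/6+1}=2^{n/6-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:map}}

The class $\AC{sD}$ is contained in both $\AC{D}$ and $\AC{swD}$, and it
simulates them by Lemmas~\ref{lem:smooth} and~\ref{lem:weak}. The overhead is
polynomial since $N\leq|C|$. The same holds with determinism added to all three
classes. This proves~(i).

The function $G_n$ has linear size in $\AC{D}$. By Lemma~\ref{lem:smooth}, it has
polynomial size in all four classes that do not require determinism. By
Proposition~\ref{prop:primes}, it needs size $2^{\Omega(n)}$ in the other four.
The function $F_n$ has $\Theta(n^2)$ variables and size $O(n^2)$ in $\AC{dwD}$
and $\AC{wD}$. By Proposition~\ref{prop:clique} and Lemmas~\ref{lem:smooth}
and~\ref{lem:weak}, it needs size $2^{\Omega(n)}$ in the other six classes. In
particular $\AC{dwD}\nleq\AC{D}$ and $\AC{D}\nleq\AC{dwD}$, which is~(ii).

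Inclusion gives $\AC{wD}\leq\calC\leq\AC{dD}$ for both $\calC=\AC{D}$ and
$\calC=\AC{dwD}$. If one of these four relations could be reversed, then $\AC{D}$
and $\AC{dwD}$ would be comparable by transitivity. This proves~(iii).

Finally, let $\calC_1\nleq\calC_2$. By (i)--(iii), either $\calC_1$ requires
determinism and $\calC_2$ does not, or $\calC_2$ is one of $\AC{wD}$ and
$\AC{dwD}$ and $\calC_1$ is neither. The exponential gap is given by $G_n$ in the
first case and by $F_n$ in the second. \qed

\section{Comparison with NNF}\label{sec:nnf}

Lemmas~\ref{lem:smooth}--\ref{lem:exchange} and Proposition~\ref{prop:clique}
hold for NNF with the same proofs, reading $\lor$ for $+$ and $\land$ for
$\times$. Proposition~\ref{prop:primes} has no such reading, because $G_n$ is
non-zero everywhere and so its support is trivial.

The two settings do differ here. Without decomposability, every NNF can be made
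deterministic at linear cost: compute each node together with its negation, and
replace each disjunction $u\lor v$ by $u\lor(\neg u\land v)$. For monotone AC,
Proposition~\ref{prop:primes} shows that the cost is exponential. So Boolean
separations lift to monotone AC, but Boolean simulations need not. In particular,
the equivalence stated for arbitrary classes in
\citet[Proposition~2]{deColnetM21} holds in general in only one direction. This
does not affect Theorem~\ref{thm:map}, whose simulations we proved directly for
AC.

\section{Conclusion}

The succinctness map for monotone AC follows from two local constructions and two
explicit functions. The cost of determinism, previously derived from
communication complexity, can be read off the set of values of a linear function.
The cost of decomposability follows from exchanging parts of two cliques. The
first argument depends on exact computation, which is what the succinctness
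relation asks for. Lower bounds for deterministic circuits that only approximate
a function, or only match its support, require other methods.

\appendix
\section*{Appendix}

The bound for $G_n$ is already $2^{\Omega(N)}$ in the number $N$ of variables.
Replacing $F_n$ by the following sparse, non-explicit variant turns
$2^{\Omega(\sqrt N)}$ into $2^{\Omega(N)}$ in Theorem~\ref{thm:map}. This matches
the strength of the bound of \citet{BovaCMS14}.

\begin{proposition}
For all sufficiently large $n$, there is a function of $\Theta(n)$ variables that
has size $O(n)$ in $\AC{dwD}$ and needs size at least $2^{n/12-2}$ in $\AC{sD}$.
\end{proposition}

\begin{proof}
There is a graph $H$ on $[n]$ with $O(n)$ edges in which any two disjoint sets of
at least $n/100$ vertices are joined by an edge. To see this, include each edge
independently with probability $20000/n$. A given pair of such sets is not joined
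with probability at most $e^{-2n}$, there are at most $3^n$ pairs, and
$3^ne^{-2n}<1/2$. By Markov's inequality, there are more than $20000n$ edges with
probability at most $1/2$. So $H$ exists. After adding a Hamiltonian path, we may
assume that it has no isolated vertex.

Define $F_H$ like $F_n$, with variables $z_{ij}$ and factors only for the edges
of $H$. This is a circuit in $\AC{dwD}$ of size $O(n)$. Given $C\in\AC{sD}$
computing $F_H$, define $a_S$, $g_S$, $A$ and $B$ as in the proof of
Proposition~\ref{prop:clique}. If $T$ is large and $g_T=g_S$, the argument there
shows that no edge of $H$ joins $A\setminus T$ to $B\setminus T$. So one of these
two sets has fewer than $n/100$ elements.

The binary entropy of $1/100$ is less than $1/12$, so $[n]$ has at most
$2^{n/12}$ subsets with fewer than $n/100$ elements. Since $T$ is determined by
$A\setminus T$ and $T\setminus A$, at most $2^{n/12}\cdot2^{5n/6}=2^{11n/12}$
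sets $T$ satisfy $|A\setminus T|<n/100$. The same holds for $B$. Hence
$|C|\geq2^{n-1}/2^{11n/12+1}=2^{n/12-2}$.
\end{proof}

\begin{thebibliography}{19}

\bibitem[Arenas et~al.(2026)]{ArenasBLV26}
M.~Arenas, O.~Broadrick, V.~Liew, and G.~Van den Broeck.
d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

\bibitem[Bell and Smertnig(2021)]{BellS21}
J.~Bell and D.~Smertnig. Noncommutative rational P\'olya series.
\emph{Selecta Mathematica}, 27, 2021. arXiv:1906.07271.

\bibitem[Bova et~al.(2014)]{BovaCMS14}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
A strongly exponential separation of DNNFs from CNF formulas.
arXiv:1411.1995, 2014.

\bibitem[Bova et~al.(2016)]{BovaCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

\bibitem[Choi and Darwiche(2017)]{ChoiD17}
A.~Choi and A.~Darwiche. On relaxing determinism in arithmetic circuits.
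In \emph{ICML}, 2017. arXiv:1708.06846.

\bibitem[Darwiche(2001)]{Darwiche01}
A.~Darwiche. On the tractable counting of theory models and its application to
truth maintenance and belief revision.
\emph{Journal of Applied Non-Classical Logics}, 11, 2001.

\bibitem[Darwiche(2003)]{Darwiche03}
A.~Darwiche. A differential approach to inference in Bayesian networks.
\emph{Journal of the ACM}, 50, 2003.

\bibitem[Darwiche and Marquis(2002)]{DarwicheM02}
A.~Darwiche and P.~Marquis. A knowledge compilation map.
\emph{Journal of Artificial Intelligence Research}, 17, 2002.

\bibitem[de~Colnet and Mengel(2021)]{deColnetM21}
A.~de~Colnet and S.~Mengel.
A compilation of succinctness results for arithmetic circuits.
In \emph{KR}, 2021. arXiv:2110.13014.

\bibitem[de~Haan(2018)]{deHaan18}
R.~de~Haan. Expressing linear orders requires exponential-size DNNFs.
arXiv:1807.06397, 2018.

\bibitem[Fargier et~al.(2013)]{FargierMS13}
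H.~Fargier, P.~Marquis, and N.~Schmidt. Semiring labelled decision diagrams,
revisited: Canonicity and spatial efficiency issues. In \emph{IJCAI}, 2013.

\bibitem[Jerrum and Snir(1982)]{JerrumS82}
M.~Jerrum and M.~Snir. Some exact complexity results for straight-line
computations over semirings. \emph{Journal of the ACM}, 29, 1982.

\bibitem[Krieger(2007)]{Krieger07}
M.~P. Krieger. On the incompressibility of monotone DNFs.
\emph{Theory of Computing Systems}, 41, 2007.

\bibitem[Peharz et~al.(2015)]{PeharzTPD15}
R.~Peharz, S.~Tschiatschek, F.~Pernkopf, and P.~Domingos.
On theoretical properties of sum-product networks. In \emph{AISTATS}, 2015.

\bibitem[Poon and Domingos(2011)]{PoonD11}
H.~Poon and P.~Domingos. Sum-product networks: A new deep architecture.
In \emph{UAI}, 2011.

\bibitem[Sauerhoff(2003)]{Sauerhoff03}
M.~Sauerhoff. Approximation of Boolean functions by combinatorial rectangles.
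\emph{Theoretical Computer Science}, 301, 2003.

\bibitem[Valiant(1980)]{Valiant80}
L.~G. Valiant. Negation can be exponentially powerful.
\emph{Theoretical Computer Science}, 12, 1980.

\bibitem[van Bremen and Pote(2026)]{vanBremenP26}
T.~van Bremen and Y.~Pote. DNFs and d-Ds are superpolynomially separated.
arXiv:2612.05167, 2026.

\bibitem[Zhao et~al.(2015)]{ZhaoMP15}
H.~Zhao, M.~Melibari, and P.~Poupart. On the relationship between sum-product
networks and Bayesian networks. In \emph{ICML}, 2015. arXiv:1501.01239.

\end{thebibliography}

\end{document}
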